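# Analytic Study of Cross-Validation for Linear Discriminant Analysis with Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the accuracy of leave-one-out error estimation for linear discriminant analysis when $k$ of $p$ features are selected by their sample mean differences and the selection is repeated for each deleted point. The model is Gaussian with known covariance matrix and $n$ sample points per class. For independent features under Raudys-Kolmogorov conditions, discarding any fixed fraction of the features raises the RMS from order $n^{-1/2}$ to order $n^{-1/4}$, for every configuration of the means. We find the exact constant and prove that the deviation is asymptotically normal. The worst-case RMS has order $(\log(ep/k)/n)^{1/4}$, from a single selected feature up to a number proportional to $n$. The upper bound extends to correlated features, with $\log(ep)$ in place of $\log(ep/k)$. It follows from a new inequality in which the instability of the classifier enters the RMS linearly, rather than through its square root. We also obtain the asymptotic RMS of $K$-fold cross-validation, which is $O(n^{-2/5})$ with about $n^{2/5}$ folds.

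**Index Terms**

Linear discriminant analysis, Feature selection, Error estimation, Leave-one-out, Cross-validation, RMS, Double asymptotics

## I. INTRODUCTION

Leave-one-out error estimation has been tied to linear discriminant analysis (LDA) since the work of Lachenbruch and Mickey [1]. Its root-mean-square (RMS) distance from the true error decides how large a sample must be before a reported error rate is informative. Zollanvari, Braga-Neto and Dougherty [2] approximated this RMS by the double asymptotic method, in the Gaussian model with known covariance matrix. Their approximate bound has order $n^{-1/2}$, depends little on the dimension, and calls for about 90 points per class to reach an RMS of 0.05.

That analysis treats the features as fixed in advance. In the genomic applications that motivate it, including the example in [2], they are chosen from the training sample. The selection must then be repeated for each deleted point, or the estimate is biased [3]. Simulations show that cross-validation is imprecise in small samples [4], that selection adds to its variance [5], and that the estimate may say little about the true error [6]. We know of no analytic expression for the RMS in this setting, nor of a determination of its order.

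Here we obtain both. For independent features, we prove that

$$
\mathrm{RMS}[\hat\epsilon^{\,l}]^2\sim\frac{\varphi(\Delta)^2\,t^2\rho}{V\sqrt{8\pi n}},
$$

where $t$ is the selection cutoff, $\rho$ is the density of feature scores at the cutoff, $V$ is the expected sum of the squared scores above it, and $\Phi(-\Delta)$ approximates the true error. We also prove matching upper and lower bounds on the worst-case RMS. Selection changes the exponent in the sample size calculation: an RMS of $\kappa$ requires on the order of $\kappa^{-4}\log(ep/k)$ points, compared with $\kappa^{-2}$ for fixed features.

Section II defines the classifier and the estimators. Section III reviews earlier work and gives the asymptotic laws. Section IV gives the RMS bounds and their consequences for sample size, and Section V concludes. The proofs occupy the Appendices.

## II. LINEAR DISCRIMINANT ANALYSIS, FEATURE SELECTION AND ERROR ESTIMATION

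Let $\mathbf x_1,\dots,\mathbf x_n$ come from $\Pi_0=N(\mu_0,\Sigma)$ and $\mathbf x_{n+1},\dots,\mathbf x_{2n}$ from $\Pi_1=N(\mu_1,\Sigma)$, independently in $R^p$. The matrix $\Sigma$ is known, positive definite, and scaled to have unit diagonal. Let $\delta$ be the Mahalanobis distance between the classes. With $\bar{\mathbf x}_0,\bar{\mathbf x}_1$ the sample means, put

$$
z=\sqrt{n/2}\,(\bar{\mathbf x}_0-\bar{\mathbf x}_1)=\theta+\xi,\qquad \theta=\sqrt{n/2}\,(\mu_0-\mu_1),\qquad \xi\sim N(0,\Sigma). \tag{1}
$$

The *score* of feature $j$ is $|z_j|$, the absolute two-sample statistic with known variance. Let $S$ be the set of the $k$ features with the largest scores. Anderson's statistic on these features is

$$
W(\mathbf x)=\Big(\mathbf x-\frac{\bar{\mathbf x}_0+\bar{\mathbf x}_1}{2}\Big)_S^T\,(\Sigma_{SS})^{-1}(\bar{\mathbf x}_0-\bar{\mathbf x}_1)_S. \tag{2}
$$

A point is assigned to $\Pi_0$ when $W(\mathbf x)>0$. The true error is $\epsilon=(\epsilon_0+\epsilon_1)/2$, where $\epsilon_i$ is the probability, given the sample, of misclassifying a new point from $\Pi_i$.

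Let $W^{(i)}$ be the discriminant obtained when both selection and design are carried out without $\mathbf x_i$. The *leave-one-out estimator* is

$$
\hat\epsilon^{\,l}=\frac1{2n}\Big[\sum_{i\le n}I_{\{W^{(i)}(\mathbf x_i)\le0\}}+\sum_{i>n}I_{\{W^{(i)}(\mathbf x_i)>0\}}\Big]. \tag{3}
$$

When $n=Km$, the *$K$-fold estimator* $\hat\epsilon^{\,K}$ instead deletes, in turn, $K$ disjoint folds containing $m$ points of each class. Performance is measured by $\mathrm{Bias}[\hat\epsilon]=E[\hat\epsilon-\epsilon]$ and $\mathrm{RMS}[\hat\epsilon]=(E[(\hat\epsilon-\epsilon)^2])^{1/2}$.

Throughout, $L=\log(ep/k)$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

## III. DOUBLE ASYMPTOTIC ANALYSIS

### A. Previous Work

The true error of linear rules after marginal selection has been studied by Fan and Fan [7] and Donoho and Jin [8]. The approximation $\Phi(-\Delta)$ below is of the kind found there. Our subject is the deviation of the estimate from the true error.

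Under suitable stability conditions, cross-validation obeys a central limit theorem with the usual standard error [9]. With dimension proportional to $n$, Zou, Rahnama Rad and Maleki [10] bound its bias and variance for smooth strongly convex learners. Pintelas [11] computes exact variances for convex regression and conjectures a leave-one-out rate of $n^{-1/3}$ for quantile regression. The learners in [10], [11] are convex, whereas (2) is discontinuous in the data.

The order $n^{-1/4}$ is known for histogram and majority rules; see [12, Ch. 24] and, for $K$ folds, [13]. There it arises at special distributions, from a tie of probability about $n^{-1/2}$ that makes the estimate wrong by a constant. The case of bounded $k$ in Theorem 5 is of that type. In Theorem 1, by contrast, the deviation has this order for a typical sample and for every configuration of the means.

Breiman [14] argued, by heuristics and simulation, that the instability of subset selection makes leave-one-out inferior to leaving out many points. For discontinuous estimators of normal means, the variance of randomized risk estimates is known to grow as the randomization shrinks [14], [15]. The jump term in Stein's formula that drives our analysis is the search degrees of freedom of Tibshirani [16].

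### B. Asymptotic Conditions

In the rest of this section, $\Sigma=\mathbf I$ and $k<p$. The density of the $j$th score is $f_j(s)=\varphi(s-\theta_j)+\varphi(s+\theta_j)$. Define the deterministic quantities $t,\rho,V,\Delta$ by

$$
\sum_j\int_t^\infty f_j(s)\,ds=k,\qquad \rho=\sum_jf_j(t),\qquad V=\sum_j\int_t^\infty s^2f_j(s)\,ds,\qquad \Delta=\frac{V-k-t\rho}{\sqrt{2nV}}. \tag{4}
$$

Integration by parts gives

$$
\sum_jE[\xi_jz_j;|z_j|>t]=k+t\rho,\qquad V-k-t\rho=\sum_j\theta_jE[z_j;|z_j|>t]\ge0. \tag{5}
$$

We consider sequences of problems, indexed by $n$, such that for some $c>0$,

$$
\log p\le n^{o(1)},\qquad c\le t\le n^{o(1)},\qquad V=O(n),\qquad \rho\ge n^{1/2+c}. \tag{6}
$$

By (5), $\Delta$ is then bounded. The principal example consists of the Raudys-Kolmogorov conditions of [2] with a fixed fraction of the features retained:

$$
p/n\to\lambda\in(0,\infty),\qquad k/p\to\alpha\in(0,1),\qquad \delta=O(1). \tag{7}
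$$

Indeed, under (7) we have $kt^2\le V\le p+n\delta^2/2$ and $2\Phi(-t)\le k/p$, so $t\asymp1$ and $V\asymp n$. At least half of the $\theta_j^2$ are at most $n\delta^2/p$, so $\rho\asymp n$. Conditions (6) also allow $p$ to exceed every power of $n$.

### C. Leave-one-out Error Estimator

**Theorem 1:** Assume (6), and let

$$
\sigma_n^2=\frac{\varphi(\Delta)^2\,t^2\rho}{V\sqrt{8\pi n}}. \tag{8}
$$

Then

$$
\frac{\hat\epsilon^{\,l}-\epsilon}{\sigma_n}\xrightarrow{\;d\;}N(0,1),\qquad \frac{\mathrm{RMS}[\hat\epsilon^{\,l}]}{\sigma_n}\to1. \tag{9}
$$

For every $\eta>0$, both $\mathrm{Bias}[\hat\epsilon^{\,l}]$ and the $L^2$ norm of $\epsilon-\Phi(-\Delta)$ are $O(n^{-1/2+\eta})$. Under (7), for every sequence of means,

$$
\mathrm{RMS}[\hat\epsilon^{\,l}]=\sigma_n+O(n^{-1/2+\eta}),\qquad \sigma_n\asymp n^{-1/4}. \tag{10}
$$

*Proof:* Given in Appendix B. ■

Formula (8) can be read as follows. Deleting a point moves each score by about $h\approx(2n)^{-1/2}$, and about $\rho h$ features lie that close to the cutoff. Such a feature tends to be selected when the deleted point was holding its score down, and it then votes against that point. On average, this effect removes the selection bias. However, the number of such features fluctuates by about $\sqrt{\rho h}$. The fluctuation is common to all $2n$ deletions, so averaging does not reduce it.

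Under (6), $\sigma_n\sqrt n$ grows like a power of $n$, which has two consequences. First, the usual binomial confidence interval around $\hat\epsilon^{\,l}$ has coverage tending to zero. Second, $\mathrm{Var}(\epsilon)/\mathrm{Var}(\hat\epsilon^{\,l})\to0$, so the regression line of the true error on the estimate becomes flat, in agreement with the simulations of [6].

### D. K-fold Error Estimator

Let $\Delta'$ be the value of $\Delta$ for the same populations and the same $k$, with $n-m$ points per class. Put $B_K=\Phi(-\Delta')-\Phi(-\Delta)$.

**Theorem 2:** Assume (7), and let $n=Km$ with $n^c\le K\le n^{1-c}$ for some $c>0$. Then $B_K=O(1/K)$ and

$$
\mathrm{RMS}[\hat\epsilon^{\,K}]^2=(1+o(1))\Big(\frac{\sigma_n^2}{\sqrt{2m}}+B_K^2\Big). \tag{11}
$$

*Proof:* Given in Appendix C. ■

The leave-one-out variance is thus divided by the square root of the number of points in a fold. Every $K$ in this range with $K/n^{1/4}\to\infty$ improves on leave-one-out by an unbounded factor. The choice $K\asymp n^{2/5}$ gives an RMS of $O(n^{-2/5})$, which is the best order in the range whenever $|B_K|\asymp1/K$.

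## IV. RMS BOUNDS

### A. A Stability Inequality

For nonconstant affine functions $f,f'$, define the angular distance

$$
d(f,f')=\max_{i=0,1}\Big\|\frac{f}{\|f\|_i}-\frac{f'}{\|f'\|_i}\Big\|_i, \tag{12}
$$

where $\|\cdot\|_i$ is the norm of $L^2(\Pi_i)$. Let $\beta^2=\max_iE[d(W,W^{(i)})^2]$.

Two linear classifiers at distance $d$ disagree with probability $O(d)$. The classical inequality of Rogers, Devroye and Wagner [17], [18], [12, Theorem 24.2] therefore gives an RMS of $O(n^{-1/2}+\sqrt\beta)$. In the Gaussian model the square root can be removed.

**Theorem 3:** Let $n\ge3$. Consider any rule that produces an almost surely nonconstant affine discriminant as a measurable function of the sample means and sample sizes. There is an absolute constant $C$ such that, for all $p,\mu_0,\mu_1,\Sigma$,

$$
\mathrm{RMS}[\hat\epsilon^{\,l}]\le\frac1{2\sqrt n}+C\beta. \tag{13}
$$

*Proof:* Given in Appendix D. ■

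No continuity of the rule is required.

### B. Worst-Case RMS and Sample Size Calculation

Linear classifiers that use $k$ of $p$ features have VC dimension $O(kL)$. The condition $kL\le An$ below therefore plays the role of the bounded ratio $p/n$ in [2].

**Theorem 4:** Let $n\ge3$ and $kL\le An$, and let the eigenvalues of $\Sigma$ lie in $[1/A,A]$. For the rule (2) and all $\mu_0,\mu_1$,

$$
\mathrm{RMS}[\hat\epsilon^{\,l}]\le C_A\Big(\frac{\log(ep)}n\Big)^{1/4}, \tag{14}
$$

where $C_A$ depends only on $A$. If $\Sigma=\mathbf I$, then $\log(ep)$ may be replaced by $L$.

*Proof:* Given in Appendix E. ■

**Theorem 5:** Let $\Sigma=\mathbf I$ and $\mu_0=\mu_1$. Suppose that $1\le k\le p/2$, $kL\le An$ and $\log p\le n^{o(1)}$. There is an absolute constant $c>0$ such that $\mathrm{RMS}[\hat\epsilon^{\,l}]\ge c(L/n)^{1/4}$ for all large $n$.

*Proof:* Given in Appendix F. ■

For independent features, throughout the range of Theorem 5, we conclude that

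$$
\sup_{\mu_0,\mu_1}\mathrm{RMS}[\hat\epsilon^{\,l}]\asymp\Big(\frac{\log(ep/k)}{n}\Big)^{1/4}. \tag{15}
$$

If also $k\le\sqrt p$, then (15) remains true when the supremum includes all covariance matrices allowed in Theorem 4. In these ranges, a sample size of order $\kappa^{-4}\log(ep/k)$ is necessary and sufficient for leave-one-out to guarantee an RMS of $\kappa$.

### C. Comparison with Distribution-Free Bounds

With our estimate of $\beta$, the classical stability inequality gives the exponent $1/8$ in (14). The VC bound for resubstitution is $O(\sqrt{kL/n})$, which does not tend to zero under (7).

The absence of a distribution-free RMS bound for LDA was noted in [2]. For leave-one-out, no such bound can tend to zero, even with one feature. Let $\Pi_0$ be Bernoulli with parameter $1/n$, and let $\Pi_1$ be its translate by $a\in(1/n,1/(n-1))$. With probability tending to $e^{-2}$, the first sample contains exactly one 1 and the second consists only of $a$'s. Then $\epsilon=1/(2n)$.

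On this event, deleting a 0 moves $\bar{\mathbf x}_0$ past $a$, so the deleted point is misclassified. The single 1 is also misclassified, while no point of $\Pi_1$ is. Hence $\hat\epsilon^{\,l}=1/2$, and the lower limit of the RMS is at least $1/(2e)$.

### D. Gene-Expression Illustration

When $\mu_0=\mu_1$, the constant in (8) depends only on $k/p$. Table I lists some values. They evaluate the leading term only and are not finite-sample guarantees.

TABLE I. LEADING TERM OF THE LEAVE-ONE-OUT RMS FOR $\mu_0=\mu_1$ AND $\Sigma=\mathbf I$

| $k/p$ | $t$ | $\sigma_n n^{1/4}$ | $n$ at which $\sigma_n\approx0.05$ |
|---|---|---|---|
| 0.1 | 1.64 | 0.201 | 260 |
| 0.01 | 2.58 | 0.269 | 830 |
| 0.001 | 3.29 | 0.310 | 1480 |

The breast-cancer study used in [2] involves 70 genes out of 25760 transcripts. Selecting that fraction from independent uninformative features gives $t\approx3.0$ and $\sigma_n\approx0.29\,n^{-1/4}$. This term reaches 0.05 at about 1200 points per class.

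## V. CONCLUSION

Repeating the feature selection inside leave-one-out removes the selection bias, but it introduces a variance of larger order than the ordinary sampling variance. We have found this variance exactly, determined its worst-case order, and shown how it falls as the folds grow. Sample sizes computed for a fixed feature list therefore do not carry over to selected features.

The exact laws and the lower bound are proved for independent features, while the upper bound allows correlation. Exact constants for correlated features, and the case of an estimated covariance matrix, remain open.

## APPENDIX A
## NOTATION AND STANDARD FACTS

For $v\in R^p$, let $v_{(1)}\ge\dots\ge v_{(p)}$ be the ordered values $|v_j|$. Let $S(v)$ index the largest $k$, and let $T(v)$ be $v$ with its other coordinates set to zero. Ties have probability zero and are ignored.

For $k<p$, let $t_j(v)$ be the $k$th largest of the $|v_l|$ with $l\ne j$. Then $j\in S(v)$ if and only if $|v_j|>t_j(v)$. In that case $t_j(v)=v_{(k+1)}$, and otherwise $t_j(v)=v_{(k)}$.

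The quantity $\|T(v)\|$ is the maximum of $\langle v,u\rangle$ over unit vectors with at most $k$ nonzero entries. If $v$ is centered Gaussian with variances at most 1, Jensen's inequality applied to $\exp(v_j^2/4)$ gives

$$
E\|T(v)\|^2\le CkL. \tag{16}
$$

Deleting $\mathbf x_1$ replaces $z$ by

$$
y=z-hg,\qquad h=\frac1{\sqrt{2(n-1)}},\qquad g=\sqrt{\frac n{n-1}}\,(\mathbf x_1-\bar{\mathbf x}_0). \tag{17}
$$

Here $g\sim N(0,\Sigma)$ is independent of the sample means. Deletion from $\Pi_1$ is symmetric.

Besides the Bernstein, Efron-Stein and Gaussian concentration inequalities, we use three facts.

**(F1)** Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $r\mathbf I$. Then $|\mathrm{Cov}(f(G),f(G'))|\le|r|\,\mathrm{Var}f(G)$. If $f$ is 1-Lipschitz and $r\ge0$, then $E(f(G)-f(G'))^2\le2(1-r)$. Both follow from the Hermite expansion.

**(F2)** (Stein's identities [19], [20].) If $f$ is a smooth vector field and $f(G),\nabla f(G)$ are square integrable, then $\langle G,f\rangle-\operatorname{div}f$ has mean zero and second moment $E\|f\|^2+E\operatorname{tr}[(\nabla f)^2]$.

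**(F3)** (Kumar et al. [21].) Let $U_1,U_2,R$ be independent, and let $E_i$ be a square-integrable function of them that has mean zero when integrated over $U_i$ alone. Form $\tilde E_1$ from $E_1$ by resampling $U_2$, and $\tilde E_2$ from $E_2$ by resampling $U_1$. Then
$$E[E_1E_2]=E[(E_1-\tilde E_1)(E_2-\tilde E_2)],$$
because each of the other three products vanishes on integration over $U_1$ or $U_2$.

## APPENDIX B
## PROOF OF THEOREM 1

In Steps 1–4 we weaken the last condition in (6) to $\rho\gtrsim\sqrt n$. This version is needed in Appendix F.

Call a quantity *negligible* if it is $O((np)^{-B})$ for every $B$. Borrowing a notation from random matrix theory, write $U\prec a$, or $U=O_\prec(a)$, if $P(|U|>n^\eta a)$ is negligible for every $\eta>0$. For variables whose moments are bounded by powers of $np$, such estimates pass to conditional expectations and to $L^2$ norms.

Since $\log p\le n^{o(1)}$, Bernstein's inequality shows that a centered sum of independent terms, each bounded by $n^{o(1)}$, is $O_\prec(1+\sqrt v)$, where $v$ is its variance.

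Put $b=\log(np)$ and $M=\rho h$. Outside an event of negligible probability, $\|\xi\|_\infty\le b$ and $\|g\|_\infty\le b$. By (5) and (6),

$$
k+\rho\lesssim V\lesssim n,\qquad 1\lesssim M\lesssim\sqrt\rho,\qquad h\lesssim V^{-1/2}. \tag{18}
$$

We say that $s$ is *near* $t$ if $s-t\prec\rho^{-1/2}$. Estimates that are uniform near $t$ are obtained on $|s-t|\le n^\eta\rho^{-1/2}$, with $\eta$ arbitrarily small, by a union bound over a grid of mesh $(np)^{-2}$. Monotonicity or differentiation handles the points between grid points.

**Step 1: Counts and the true error.** Call $j$ *strong* if $|\theta_j|>t+2b$. The score of a strong feature has negligible probability and density on $[0,t+1]$. There are at most $2k$ strong features, and their $\theta_j^2$ sum to at most $2V$. For every other feature, $|(\log f_j)'(s)|\le s+|\theta_j|\prec1$ on $[0,t+1]$. Hence $\rho\prec k$ and, near $t$,

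$$
\sum_jf_j(s)=\rho+O_\prec(\sqrt\rho),\qquad \sum_j|f_j'(s)|\prec\rho.
$$

The first estimate also holds for the densities of the $|y_j|$. Uniformly over points $s$ and intervals $J$ near $t$, Bernstein's inequality gives

$$
\begin{aligned}
&\#\{|z_j|\in J\},\ \#\{|y_j|\in J\}=\rho|J|+O_\prec(1+\sqrt{\rho|J|}),\\
&\#\{|z_j|>t\}-k\prec\sqrt\rho,\\
&\#\{|y_j|>s\}-\#\{|z_j|>s\}\prec\sqrt M.
\end{aligned} \tag{19}
$$

For the second line, use $\min\{P(|z_j|>t),P(|z_j|\le t)\}\le Cf_j(t)$. In the third, the variance is $O_\prec(M)$, and a second-order expansion in $hg_j$ bounds the mean by $O_\prec(h^2\rho)=O_\prec(1)$. It follows from (19) that

$$
z_{(k)}-t\prec\rho^{-1/2},\qquad y_{(k)}-z_{(k)}\prec\sqrt M/\rho,\qquad y_{(k)}-y_{(k+1)}\prec1/\rho. \tag{20}
$$

Write $T=T(z)$ and $T^\circ_j=z_jI_{\{|z_j|>t\}}$. These vectors differ in $O_\prec(\sqrt\rho)$ coordinates, each of size $O_\prec(1)$. In $\|T^\circ\|^2$ and $\langle\xi,T^\circ\rangle$, apply Gaussian and chi-square tail bounds to the strong features and Bernstein's inequality to the others. By (5),

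$$
\|T-T^\circ\|^2\prec\sqrt\rho,\qquad \|T\|^2=V+O_\prec(\sqrt V),\qquad \langle\xi,T\rangle=k+t\rho+O_\prec(\sqrt V). \tag{21}
$$

Thus $\hat\Delta=\langle\theta,T\rangle/(\sqrt{2n}\|T\|)=\Delta+O_\prec(h)$. The two class errors are $\Phi(-\hat\Delta\pm\omega)$, where $\omega\sim N(0,1/(2n))$ comes from the midpoint of the sample means, which is independent of $z$. Therefore

$$
\epsilon=\Phi(-\Delta)+O_\prec(h). \tag{22}
$$

**Step 2: Conditioning on the sample means.** By (2) and (17), $W^{(1)}(\mathbf x_1)$ is a positive multiple of

$$
Y=\langle g+\gamma y,T(y)\rangle,\qquad \gamma=\frac h{1+2h^2}.
$$

By symmetry between the classes, $E[\hat\epsilon^{\,l}\mid\bar{\mathbf x}_0,\bar{\mathbf x}_1]=F(z)$, where $F(z)=P(Y\le0\mid z)$. The vectors $g$ belonging to two points of one class have cross-covariance $-\mathbf I/(n-1)$. Hence (F1) gives

$$
E(\hat\epsilon^{\,l}-F)^2\le\frac1{2n},\qquad \mathrm{RMS}[\hat\epsilon^{\,l}]^2=E(\hat\epsilon^{\,l}-F)^2+E(F-\epsilon)^2. \tag{23}
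$$

This step uses no asymptotic conditions.

**Step 3: Reduction to the mean margin.** Let $\bar Y=E[Y\mid z]$. We show that

$$
F(z)=\Phi(-\bar Y/\|T\|)+O_\prec(h). \tag{24}
$$

Fix $z$. Let $N=\{j:\,||z_j|-z_{(k)}|\le2hb\}$ and $S_0=S(z)\setminus N$. By (19), $|N|\prec M$. If $\|g\|_\infty\le b$, then $S(y)$ consists of $S_0$ and the $k-|S_0|$ members of $N$ with the largest $|y_j|$.

Let $U$ be the contribution of those members to $Y$, computed after clipping the coordinates of $g_N$ to $[-b,b]$. Changing one coordinate affects at most two summands of $U$, each of size $O_\prec(1)$. By the Efron-Stein inequality, $\mathrm{Var}(U\mid z)\prec M$.

For $j\in S_0$,
$$(g_j+\gamma y_j)y_j=\gamma z_j^2+(1-2\gamma h)z_jg_j-h(1-\gamma h)g_j^2.$$
The event $\|g\|_\infty>b$ has a negligible effect on probabilities and means. Consequently,

$$
Y=\bar Y+s_0G+(U-E[U\mid z])+O_\prec(h\sqrt k),
$$

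where $G$ is standard normal and independent of $U$, and
$$s_0=(1-2\gamma h)\|z_{S_0}\|=\|T\|(1+O_\prec(h)).$$

Since $G$ has bounded density, dropping the last term of $Y$ changes $F$ by $O_\prec(h)$. Now integrate over $G$ and expand $\Phi$ in $U-E[U\mid z]$. The linear term has mean zero, and the remainder is $O_\prec(M/V)=O_\prec(h)$. Finally, $s_0$ may be replaced by $\|T\|$ because $x\varphi(x)$ is bounded. This proves (24).

**Step 4: The mean margin.** Define

$$
T_h(z)=E[T(y)\mid z],\qquad Z=h\,(\operatorname{div}T_h-\langle\xi,T_h\rangle).
$$

By (F2), $E[Z]=0$. Differentiating the Gaussian kernel gives $E[g_jT_j(y)\mid z]=-h\,\partial_jT_{h,j}$. As a function of $y_j$, the coordinate $T_j(y)$ jumps upward by $t_j=t_j(y)$ at each of $\pm t_j$. Therefore

$$
h\,\partial_jT_{h,j}=hP(j\in S(y)\mid z)+H_j,\qquad
H_j=E\Big[t_j\varphi\Big(\frac{z_j-t_j}h\Big)+t_j\varphi\Big(\frac{z_j+t_j}h\Big)\,\Big|\,z\Big], \tag{25}
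$$

and

$$
\bar Y=\gamma\langle z,T_h\rangle-h(1-\gamma h)\operatorname{div}T_h
=\gamma\langle\theta,T_h\rangle-(1-\gamma h)Z-\gamma h^2\langle\xi,T_h\rangle. \tag{26}
$$

The coordinates of $T_h-T$ are negligible outside $N$. On $N$, they and $\theta_j,\xi_j$ are $O_\prec(1)$. Replacing $T_h$ by $T$ in $\langle\theta,T_h\rangle$ or $\langle\xi,T_h\rangle$ thus costs $O_\prec(M)$. With (18), (21) and (25), this gives
$$Z=\sum_jH_j-tM+O_\prec(1).$$

Introduce the smoothed count

$$
X(s)=\sum_j\varphi\Big(\frac{|z_j|-s}h\Big).
$$

Near $t$ we have $EX(s)=M+O_\prec(1)$ and $EX'(s)\prec M$. By Bernstein's inequality, uniformly near $t$,

$$
X(s)-M\prec\sqrt M,\qquad X'(s)\prec\sqrt M/h. \tag{27}
$$

Let $\tau$ be any function of $z$ with $\tau-z_{(k)}\prec\sqrt M/\rho$. Inside the expectation defining $\sum_jH_j$, all but $O_\prec(M)$ terms are negligible, as are the terms involving $|z_j|+t_j$. By (20) and (27), we may make three successive replacements:

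- Replace the factor $t_j$ by $t$, at cost $O_\prec(M/\sqrt\rho)$.
- Replace $t_j$ by $y_{(k)}$ inside $\varphi$, at cost $O_\prec(M/(\rho h))$.
- Replace $X(y_{(k)})$ by $X(\tau)$, at cost $O_\prec((\sqrt M/h)(\sqrt M/\rho))$.

Each cost is $O_\prec(1)$, so

$$
Z=t\,(X(\tau)-M)+O_\prec(1). \tag{28}
$$

In particular, $Z\prec\sqrt M$. Equations (21) and (26) now give $\bar Y/\|T\|=\Delta-Z/\sqrt V+O_\prec(h)$. Since $Z^2/V\prec h$, expansion of (24) and comparison with (22) yield

$$
F(z)-\epsilon=\frac{\varphi(\Delta)}{\sqrt V}\,Z+O_\prec(h). \tag{29}
$$

**Step 5: The limit law.** Assume (6) in full, so that $M\gtrsim n^c$. We choose $\tau$ so that it is determined before the scores around it are revealed. Let $q=\lceil3bM\rceil$, which is less than $k$ for large $n$, and set

$$
s_+=z_{(k-q)},\qquad \tau=s_+-q/\rho.
$$

By (19), $\tau-z_{(k)}\prec\sqrt M/\rho$.

Condition on the indices and values of the $k-q$ largest scores. Their contribution to $X(\tau)$ is negligible, because $s_+-\tau\ge3bh$. The other scores are conditionally independent, with densities $f_j/F_j(s_+)$ on $[0,s_+]$, where $F_j(s)=\int_0^sf_j$. We claim that, uniformly for $s$ near $t$,

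$$
\sum_jI_{\{|z_j|<s_+\}}\frac{f_j(s)}{F_j(s_+)}=\rho+O_\prec(\sqrt\rho). \tag{30}
$$

Strong features may be omitted. For the others, $t\ge c$ and the bound on $(\log f_j)'$ show that each ratio is $O_\prec(1)$. Replacing $s$ and $s_+$ by $t$ changes each ratio by a factor $1+O_\prec(\rho^{-1/2})$ and changes $O_\prec(\sqrt\rho)$ indicators. The resulting sum has independent terms, mean $\rho$ up to a negligible error, and variance $O_\prec(\rho)$. This proves (30).

Integrate (30) against $\varphi((s-\tau)/h)$ and against its square, using $\int\varphi^2=1/(2\sqrt\pi)$. Each summand of $X(\tau)$ has conditional mean $O_\prec(h)$, so the squares of these means sum to $O_\prec(hM)=O_\prec(1)$. The conditional mean and variance of $X(\tau)$ are therefore

$$
M+O_\prec(1)\qquad\text{and}\qquad\frac M{2\sqrt\pi}+O_\prec(1).
$$

The summands are bounded and $M\to\infty$, so Lyapunov's theorem applies conditionally. Together with (23), (28) and (29), this gives the normal limit and

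$$
\mathrm{RMS}[\hat\epsilon^{\,l}]=\sigma_n+O(n^\eta V^{-1/2}).
$$

Since $\sigma_n^2\asymp t^2M/V$, both (9) and (10) follow. The remaining assertions follow from (22), (29) and $E[Z]=0$. ■

## APPENDIX C
## PROOF OF THEOREM 2

Primes denote the quantities (4) at sample size $n-m$, where $\theta$ becomes $r\theta$ with $r^2=1-1/K$. Differentiate (4) in $r$, using $\rho\asymp n$ and $\sum_j(1+\theta_j^2)=O(n)$. The derivatives of $t$, $\rho/n$ and $V/n$ are bounded. These quantities and $\Delta$ therefore change by $O(1/K)$, and $B_K=O(1/K)$.

Let $\zeta_{i\ell}$ be the mean of class $i$ in fold $\ell$, centered, multiplied by $\sqrt m$, and reversed in sign for $i=1$. Put $\zeta_\ell=(\zeta_{0\ell}+\zeta_{1\ell})/\sqrt2$ and $a=(K-1)^{-1/2}$. The standardized training statistic and the unit weight vector for fold $\ell$ are

$$
y_\ell=r\theta+a\sum_{\ell'\ne\ell}\zeta_{\ell'},\qquad u_\ell=\frac{T(y_\ell)}{\|T(y_\ell)\|}.
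$$

Let $\chi(x)=xI_{\{|x|>t'\}}$, applied coordinatewise. By Step 1 of Appendix B,

$$
\|u_\ell-\chi(y_\ell)/\sqrt{V'}\|^2\prec n^{-1/2}, \tag{31}
$$

and each class mean has signed distance $\Delta'+O_\prec(n^{-1/2})$ from the fold's decision boundary.

Given all $2K$ fold means, the $2K$ error rates are independent. By (F1), $\hat\epsilon^{\,K}$ has conditional variance $O(1/n)$. Put $G_{i\ell}=\langle\zeta_{i\ell},u_\ell\rangle$, which is standard normal given the other folds. Up to $O_\prec(n^{-1/2})$, the conditional mean of the error rate of class $i$ in fold $\ell$ is

$$
\Phi\Big(-\frac{\Delta'+G_{i\ell}/\sqrt m}{\sqrt{1-1/m}}\Big)=\Phi(-\Delta')-\frac{\varphi(\Delta')}{\sqrt m}G_{i\ell}+\psi(G_{i\ell}).
$$

The function $\psi$ so defined has Gaussian mean zero and satisfies $|\psi'(x)|\le C(1+|x|)/m$.

Resampling one training fold changes each coordinate of $\chi(y_\ell)$ by $O(a)$ in mean square. By (31), it changes $u_\ell$ by $O(a)$ in mean square. By (F3) and Cauchy-Schwarz, the average of the $\psi(G_{i\ell})$ has second moment $O(a/m^2)$.

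In the linear term, replacing $u_\ell$ according to (31) costs $O(n^{-1/2+\eta}/m)$ in mean square. All these errors are $o(a/m)$. Using (22), we obtain

$$
\hat\epsilon^{\,K}-\epsilon=B_K-\frac{\varphi(\Delta')}{\sqrt{2mV'}}\sum_jQ_j+o_{L^2}\big(\sqrt{a/m}\big),\qquad
Q_j=\frac1K\sum_\ell\zeta_{\ell,j}\,\chi(y_{\ell,j}). \tag{32}
$$

The $Q_j$ are independent and centered. Conditioning on all but two folds gives

$$
E[Q_j^2]=K^{-1}E[\chi(y_{1,j})^2]+(1-K^{-1})E[J(s_j)^2],\qquad s_j\sim N(r\theta_j,1-a^2),
$$

where, for standard normal $G$,

$$
J(s)=E[G\chi(s+aG)]=aP(|s+aG|>t')+t'\varphi\Big(\frac{s-t'}a\Big)+t'\varphi\Big(\frac{s+t'}a\Big).
$$

Integration yields $\sum_jE[Q_j^2]=t'^2\rho'a/(2\sqrt\pi)+O(na^2)$. Since $a/m\sim(nm)^{-1/2}$, the centered sum in (32) has variance $(1+o(1))\sigma_n^2/\sqrt{2m}$. This proves (11). ■

## APPENDIX D
## PROOF OF THEOREM 3

**Lemma 1:** Let $f,f'$ be nonconstant affine functions, $d=d(f,f')$, and $\mathbf x\sim\Pi_0$. Let $\mathcal A$ be the event that $f(\mathbf x)$ and $f'(\mathbf x)$ differ in sign, and let $\nu=|f(\mathbf x)|/\sqrt{\mathrm{Var}f(\mathbf x)}$. Then

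$$
P(\mathcal A)\le Cd,\qquad E[\min(1,\nu);\mathcal A]\le Cd^2.
$$

*Proof:* Normalize $f$ and $f'$ in $L^2(\Pi_0)$. Write $f=a+\sigma G$ with $a^2+\sigma^2=1$, and write $f'-f$ as a combination of $1,G,G'$, where $G,G'$ are independent standard normals. Put $R=(1+G^2+G'^2)^{1/2}$. On $\mathcal A$ we have $|f|\le|f'-f|\le dR$, and so

$$
1\le|a|+\sigma\le(d+2\sigma)R.
$$

If $d>\sigma$, then $P(\mathcal A)\le P(R\ge1/(3d))\le\min(1,27d^2)$, which gives both claims.

If $d\le\sigma$, then $1/\sigma\le3R$ on $\mathcal A$, so $\nu=|G+a/\sigma|\le3dR^2$. The part of $\mathcal A$ with $j\le R<j+1$ lies in a rectangle of area $12d(j+1)^3$, and the density of $(G,G')$ on this part is at most $e^{-(j^2-1)/2}$. Summing over $j\ge1$ gives both claims. ■

By Minkowski's inequality, it suffices to treat class 0. For $i\le n$, put

$$
E_i=I_{\{W^{(i)}(\mathbf x_i)\le0\}}-\epsilon_0(W^{(i)}).
$$

By Lemma 1, $\epsilon_0(W^{(i)})-\epsilon_0(W)$ has $L^2$ norm at most $C\beta$. Since $E[E_i^2]\le1/4$, it remains to prove that $E[E_1E_2]\le C\beta^2$.

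Form $\tilde W^{(1)}$ from $W^{(1)}$ by replacing $\mathbf x_2$ with an independent copy $\mathbf x_2'$. Likewise, form $\tilde W^{(2)}$ by replacing $\mathbf x_1$ with $\mathbf x_1'$. Let $d_i,\mathcal A_i,\nu_i$ be the quantities of Lemma 1 for $f=\tilde W^{(i)}$, $f'=W^{(i)}$ and $\mathbf x=\mathbf x_i$. The two discriminants are leave-one-out versions of a common sample of full size, so $E[d_i^2]\le4\beta^2$. By (F3) and Lemma 1,

$$
E[E_1E_2]\le E[(I_{\mathcal A_1}+Cd_1)(I_{\mathcal A_2}+Cd_2)]. \tag{33}
$$

Cauchy-Schwarz would bound this only by $C\beta$. To do better, let $\mathbf s=\mathbf x_3+\dots+\mathbf x_n$. Let $\mathcal F$ be generated by the sample from $\Pi_1$ together with

$$
\mathbf s+\mathbf x_1,\qquad \mathbf s+\mathbf x_1',\qquad \mathbf s+\mathbf x_2',\qquad \mathbf x_2.
$$

Because the rule depends only on sample means, $\mathcal F$ determines $\tilde W^{(1)}$, $\mathcal A_2$, $\nu_2$ and $d_2$. Given $\mathcal F$, the vector $\mathbf s$ is Gaussian with covariance
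$$\frac{\Sigma}{3+1/(n-2)}\succeq\frac\Sigma4.$$
The same is true of $\mathbf x_1=(\mathbf s+\mathbf x_1)-\mathbf s$. Hence $P(\nu_1\le r\mid\mathcal F)\le\min(1,2r)$ for all $r\ge0$.

Using symmetry, $d_2\le2$ and Lemma 1, we obtain

$$
P(\mathcal A_1\cap\mathcal A_2)\le2P(\mathcal A_2,\ \nu_1\le\nu_2)\le4E[\min(1,\nu_2);\mathcal A_2]\le C\beta^2,
$$

$$
E[d_2;\mathcal A_1]\le E[\min(2,\nu_1);\mathcal A_1]+E[d_2;\nu_1\le d_2]\le C\beta^2.
$$

Every term of (33) is therefore $O(\beta^2)$. ■

## APPENDIX E
## PROOF OF THEOREM 4

We estimate $\beta$. Constants may depend on $A$. Let $w,w'$ be the weight vectors of $W,W^{(1)}$, extended by zeros, and put $\omega=\max(\|w\|,\|w'\|)$.

**Step 1: Reduction to the weights.** By (16), Gaussian concentration and $kL\le An$, outside an event of probability $Ce^{-n}$ we have $\|T(\bar{\mathbf x}_i-\mu_i)\|\le C$ and $\|T(g)\|\le C\sqrt n$. Work under these bounds. We have

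$$
W(\mu_i)=w^T(\mu_i-\bar{\mathbf x}_i)+\tfrac12(-1)^iw^T\Sigma w,\qquad \|W\|_i^2=w^T\Sigma w+W(\mu_i)^2,
$$

and likewise for $W^{(1)}$. It follows that $\max(\|W\|_i,\|W^{(1)}\|_i)\gtrsim\omega(1+\omega)$ and

$$
\|W-W^{(1)}\|_i\lesssim(1+\omega)\|w-w'\|+\omega/\sqrt n.
$$

Therefore

$$
\beta^2\lesssim\frac1n+E\frac{\|w-w'\|^2}{\omega^2}. \tag{34}
$$

For $k=p\ge3$, the last term is at most a constant times $h^2E\|g\|^2E\|z\|^{-2}=O(1/n)$. This confirms the rate $n^{-1/2}$ without selection.

**Step 2: Reduction to exchanged features.** Rescale so that $w_S=(\Sigma_{SS})^{-1}z_S$ and $w'_{S'}=(\Sigma_{S'S'})^{-1}y_{S'}$, where $S=S(z)$ and $S'=S(y)$. Then $\omega\asymp\max(\|T(z)\|,\|T(y)\|)$.

For any $j$, let $S_j$ consist of $j$ and the $k-1$ best other features. Define

$$
e_j=\sum_{l\in S_j\setminus j}\big((\Sigma_{S_jS_j})^{-1}\big)_{jl}z_l,\qquad r_j=\|z_{S_j\setminus j}\|,\qquad \alpha_j(z)=\frac1k+\frac{e_j^2}{r_j^2},
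$$

with $0/0=0$. The weight $\alpha_j(z)$ does not depend on $z_j$, and it equals $1/k$ when $\Sigma=\mathbf I$.

For $j\in S$ we have $S_j=S$, so $w_j^2\lesssim z_j^2+e_j^2$. Moreover, $|e_j|\lesssim r_j$ and $\sum_{j\in S}e_j^2\lesssim\|z_S\|^2$. Also $r_j^2\ge\|z_S\|^2/2$ for all but at most one $j\in S$. Hence $\sum_{j\in S}\alpha_j(z)\le C$.

Let $J=S\cap S'$. In the inner product defined by $\Sigma$, the projection of $w$ onto the vectors supported in $J$ is $(\Sigma_{JJ})^{-1}z_J$. Its distance from $w$ is therefore $O(\|w_{S\setminus S'}\|)$. The same holds for $w'$, and the two projections differ by $O(h\|T(g)\|)$.

For $j\in S\setminus S'$ we have $z_j^2\le2\|T(y)\|^2/k+2h^2g_j^2$, and symmetrically on $S'\setminus S$. Combining these estimates,

$$
\frac{\|w-w'\|^2}{\omega^2}\lesssim\sum_{j\in S\setminus S'}\alpha_j(z)+\sum_{j\in S'\setminus S}\alpha_j(y)+\min\Big(1,\frac{h^2\|T(g)\|^2}{\|T(z)\|^2}\Big). \tag{35}
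$$

If $\|T(z)\|\le r\sqrt k$, then at least half of all scores are at most $\sqrt2\,r$. By Markov's inequality, this has probability $O(r)$. Since $g$ and $z$ are independent, the last term of (35) has expectation
$$O\big(hE\|T(g)\|/\sqrt k\big)=O(h\sqrt L).$$

**Step 3: The exchanges.** We may assume $k<p$. Let $(v,v')$ be $(z,y)$ or $(y,z)$, and put $s=\Sigma^{-1}\xi$. Condition on $g$ and on all $\xi_l$ with $l\ne j$. This fixes $\alpha_j(v)$, $t_j=t_j(v)$ and $t_j'=t_j(v')$.

By integration by parts, the conditional density of $|v_j|$ at $r>0$ is the conditional expectation of $\mathrm{sgn}(v_j)s_jI_{\{|v_j|>r\}}$. If $j\in S(v)\setminus S(v')$, then $t_j<|v_j|\le t_j'+h|g_j|$. Integrating the density over this range bounds the probability of that event by the conditional expectation of

$$
|s_j|\,\big(\min\{|v_j|,\,t_j'+h|g_j|\}-t_j\big)_+.
$$

This vanishes unless $j\in S(v)$, in which case $t_j=v_{(k+1)}$. The minimum is at most
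$$\min\{|v_j'|,t_j'\}+h|g_j|\le v'_{(k+1)}+h|g_j|.$$
Therefore

$$
E\sum_{j\in S(v)\setminus S(v')}\alpha_j(v)\le E\sum_{j\in S(v)}\alpha_j(v)\,|s_j|\,\big(h|g_j|+|z_{(k+1)}-y_{(k+1)}|\big). \tag{36}
$$

We apply Cauchy-Schwarz to (36), using three estimates. Note that $\log(ep)\le kL\le An$.

First, $E\sum_{j\in S(v)}\alpha_js_j^2\lesssim E\|s\|_\infty^2\lesssim\log(ep)$. When $\Sigma=\mathbf I$, (16) improves this to $O(L)$.

Second, Gaussian regression gives $E[g_j^2\mid v]\le1+h^2(v_j-\theta_j)^2$. Hence $E\sum_{j\in S(v)}\alpha_jh^2g_j^2\lesssim h^2$.

Third, let $\tilde y=\theta+(y-\theta)/\sqrt{1+h^2}$. An order statistic is a 1-Lipschitz function of the whitened noise, so (F1) gives $E(z_{(k+1)}-\tilde y_{(k+1)})^2\le h^2$. Also $E\|y-\tilde y\|_\infty^2\lesssim h^4\log(ep)$. Thus $E(z_{(k+1)}-y_{(k+1)})^2\lesssim h^2$.

By (34)–(36), $\beta^2\lesssim\sqrt{\log(ep)/n}$, and $\beta^2\lesssim\sqrt{L/n}$ when $\Sigma=\mathbf I$. Theorem 3 completes the proof. ■

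## APPENDIX F
## PROOF OF THEOREM 5

Here $\theta=0$, $\epsilon=1/2$ and $\Delta=0$. Normal tail estimates give

$$
t\asymp\sqrt L,\qquad \rho\asymp k\sqrt L,\qquad V\asymp kL,\qquad M=\rho h\asymp k\sqrt{L/n}.
$$

By (23), it suffices to show that $E(F-1/2)^2\gtrsim M/k$. Let $c_0\le1$ be a small absolute constant, to be fixed in Case 1.

**Case 1: $M\le c_0$.** Let $\mathcal E$ be the event

$$
z_{(k)}-z_{(k+1)}\le h,\qquad z_{(k)}\ge c\sqrt L,\qquad \|T(z)\|^2\le CkL.
$$

We claim that $P(\mathcal E)\gtrsim M$ for suitable absolute constants. The variable $2\Phi(-z_{(k+1)})$ has mean $(k+1)/(p+1)\le\min(2/3,2k/p)$. By Markov's inequality and (16), $z_{(k+1)}\asymp\sqrt L$ with probability at least $1/10$.

Given $z_{(k+1)}=s$, the $k$ larger scores, in random order, are independent with hazard rate at least $s$. The gap is thus at most $h$ with probability at least $1-e^{-khs}\gtrsim M$. Given $z_{(k)}$ as well, each remaining larger score has second moment at most $z_{(k)}^2+2$. One more use of Markov's inequality proves the claim.

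Since $z=y+hg$, we have $\|T(z)\|^2\ge\|T(y)\|^2+2h\langle g,T(y)\rangle$. Therefore

$$
2hY\le\|T(z)\|^2-\frac{\|T(y)\|^2}{1+2h^2},
$$

and $Y\le0$ whenever $\|T(y)\|\ge(1+h^2)\|T(z)\|$.

Fix $z\in\mathcal E$. Put $u=T(z)/\|T(z)\|$, $v=z_{(k)}/\|T(z)\|$ and $a=h\|T(z)\|$. Form $u'$ from $u$ by moving the entry of modulus $v$ to the feature ranked $k+1$, with the sign of that coordinate of $z$. Then

$$
\|T(y)\|\ge\max(\langle y,u\rangle,\langle y,u'\rangle)\ge\|T(z)\|+h\big[\sqrt{1-v^2}\,G_0+v\max(G_1,G_2-1)\big],
$$

where $G_0,G_1,G_2$ are independent standard normals. Hence $F(z)$ is at least the probability that the bracket is at least $a$.

If $a\le v$, this happens on each of the disjoint events

$$
\{\sqrt{1-v^2}\,G_0+vG_1\ge a\}\qquad\text{and}\qquad\{-2v\le G_0\le0,\ G_1\le0,\ G_2\ge4\}.
$$

Thus $F(z)\ge1/2-a+c'v$ for an absolute constant $c'>0$. On $\mathcal E$ we have $v\gtrsim k^{-1/2}$ and $a\lesssim Mk^{-1/2}$. Choosing $c_0$ small gives $F-1/2\gtrsim k^{-1/2}$ on $\mathcal E$, and so $E(F-1/2)^2\gtrsim M/k$.

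**Case 2: $M>c_0$.** Now $\rho\gtrsim\sqrt n$, so Steps 1–4 of Appendix B apply. The map $T$ is almost everywhere the gradient of the convex function $\|T\|^2/2$, and hence $\nabla T_h$ is symmetric. By (F2) and (25),

$$
E[Z^2]\ge\sum_jE[(h\,\partial_jT_{h,j})^2]\ge\sum_jE[H_j^2].
$$

Let $\tau_j=E[t_j(y)\mid z]$, which does not depend on $z_j$. By (20), $\tau_j-t\prec\rho^{-1/2}$. It follows that, for large $n$, the event

$$
|\tau_j-t|\le n^{-1/5},\qquad \big||z_j|-\tau_j\big|\le h
$$

has probability at least a constant times $h\varphi(t)\asymp M/p$.

Given $z$, the variable $t_j(y)$ is an $h$-Lipschitz function of $g$. By (F1) and Chebyshev's inequality, it lies within $2h$ of $\tau_j$ with probability at least $3/4$. On the event above, therefore, $H_j\ge\frac38t\,\varphi(3)$. Summing over $j$ gives $E[Z^2]\gtrsim t^2M$.

Finally, (29) yields

$$
\big(E(F-1/2)^2\big)^{1/2}\ge c\sqrt{t^2M/V}-O(n^{-1/2+\eta})\gtrsim(L/n)^{1/4}.\qquad ■
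$$
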